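# The Price of Beating Row Normalization: Time–Space Tradeoffs for Approximating Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

RMNP replaces Muon's orthogonalization of an $m\times n$ momentum matrix by row normalization, which takes $O(mn)$ time and almost no workspace. We ask how much closer to the exact polar factor any other cheap rule can get. We allow every adaptive, randomized algorithm with read-only input, write-once output, $Pmn$ steps and $S$ bits of workspace.

For standard Gaussian momentum with $n\ge 2m$, we prove that such an algorithm removes at most an $\tilde O(\sqrt{PS}/m)$ fraction of row normalization's mean squared error. A blockwise correction matches this up to logarithms when $P$ lies between a constant and order $S/\log n$, and $PS\le m^2$. The lower bound extends to arbitrary row scales if row normalization is given a fixed gain per row.

For square standard Gaussian momentum, row normalization has limiting relative error $1-64/(9\pi^2)\approx0.28$, and no algorithm with $PS=o(n^2/\log^8n)$ does better in the limit. For a correlated Gaussian model, every algorithm with time $n^{2+o(1)}$ and workspace $n^{2-\Omega(1)}$ loses a polynomial factor in Muon's one-step descent guarantee. In both square models, the diagonal dominance ratio used to justify RMNP diverges. No complexity-theoretic conjecture is used.

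## 1 Introduction

Muon [1] moves a weight matrix along an approximation of the polar factor $O=(VV^\top)^{-1/2}V$ of its momentum $V\in\mathbb R^{m\times n}$, where $m\le n$. Its Newton–Schulz iteration costs $O(m^2n)$ operations. Deng et al. [2] proposed RMNP, which keeps only the diagonal of $VV^\top$ (Algorithm 1) and costs $O(mn)$. They observe that $VV^\top$ is diagonally dominant during training, and interpret this as an asymptotic equivalence of the two updates.

A wide range of costs separates these methods. One might hope that a few more passes over $V$, a sketch, or a small cached preconditioner would recover much of what row normalization discards. A counterexample to RMNP alone cannot settle this. It requires a lower bound against every algorithm of a given cost.

We prove such a bound in the branching-program model, where arithmetic is free and only input accesses and workspace are charged. On wide Gaussian matrices, removing even one percent of row normalization's error requires time $\times$ space $=\tilde\Omega(m^3n)$. Up to logarithms, that budget suffices in this model to store the whole Gram matrix and orthogonalize. Algorithm 2 attains the intermediate points of the tradeoff.

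> **Algorithm 1: RMNP direction [2].** Output the matrix $\mathrm{RN}(V)$ with rows $V_i/\|V_i\|$.
>
> **Algorithm 2: Row normalization with a block correction.** The parameters are $k,\rho,\gamma$.
> 1. Split the rows into groups of sizes between $k$ and $2k$.
> 2. Let $B_i=\sum_l(\langle V_i,V_l\rangle V_l-V_i)$, summed over the other rows $l$ in the group of $i$.
> 3. Output $\rho\,\mathrm{RN}(V)+\gamma B$.

Our contributions are as follows.

- **A nearly tight tradeoff.** For standard Gaussian momentum with $n\ge2m$, the removable fraction of the error is $\tilde\Theta(\min\{1,\sqrt{PS}/m\})$ when $1\ll P\ll S/\log n$ (Theorems 4.3 and 4.4). The lower bound needs no restriction on $P$.
- **A sharp constant for square layers.** Row normalization is not asymptotically equivalent to orthogonalization on square Gaussian matrices. It is nevertheless asymptotically optimal among rules with $PS=o(n^2/\log^8n)$ (Theorem 4.6).
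- **A polynomial loss under diagonal dominance.** On a correlated Gaussian input, no rule with near-linear time and polynomially sublinear workspace gives a constant-factor approximation to spectral steepest descent (Theorem 4.7).

## 2 Related Work

**Row normalization and orthogonalization.** Following [2], Deng et al. [3] prove diagonal dominance of the expected gradient Gram matrix at initialization in four network models. Zhang and Lin [4] show that normalizing rows after orthogonalization can cost a factor $m$ in iteration complexity. Blockwise orthogonalization is used in distributed training [5], and Algorithm 2 is a centered, blockwise version of one Newton–Schulz step. These works analyze particular updates.

**Oracle lower bounds.** The optimality claim in [2] rests on Arjevani et al. [6]. Hübler et al. [7] and Tao et al. [8] give lower bounds adapted to Muon. These results count gradient samples and do not charge for turning a momentum into a direction.

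**Time–space tradeoffs.** We use the division into time segments introduced by Borodin and Cook [9]. Abrahamson [10] proved that time $\times$ space is $\Omega(n^4)$ for exact triple products and inverses of $n\times n$ matrices. Beame, Kornerup and Whitmeyer [11] extended his bounds to quantum algorithms. Clarkson and Woodruff [12] prove space bounds for approximate matrix products in the more restrictive streaming model.

**Sources of the techniques.** Lemma A.1 plays the role of presampling in cryptography [13]. Its proof runs Talagrand's coordinatewise coupling [14] in the order of the algorithm's queries. Lemma A.2 is a Gaussian relative of decision-tree influence inequalities [15]. Lemma A.3 is a version of Li's multiplicative perturbation bound [16]. The resolvent identities in Lemma A.4 are standard in random matrix theory.

## 3 Method

### 3.1 Measuring the Distance to Muon

A scalar multiple of a direction can be absorbed into the learning rate. For a random direction $D$ with $0<\mathbb E\|D\|_F^2<\infty$, we therefore define
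$$
\operatorname{err}(D)=\min_{t\in\mathbb R}\frac{\mathbb E\|tD-O\|_F^2}{m}
=1-\frac{(\mathbb E\langle D,O\rangle)^2}{m\,\mathbb E\|D\|_F^2}.
$$
Write $U=\mathrm{RN}(V)$, and set
$$
\rho_i=\mathbb E\langle U_i,O_i\rangle,\qquad e_*=1-\frac1m\sum_i\rho_i^2 .
$$
Thus $e_*$ is the error of row normalization with the best deterministic gain for each row. If the rows are exchangeable, then $e_*=\operatorname{err}(U)$.

We also use the dominance ratio of [2],
$$
r_{\min}(V)=\min_i\frac{\|V_i\|^2}{\frac1{m-1}\sum_{l\ne i}|\langle V_i,V_l\rangle|}.
$$

### 3.2 Analysis of a Cheap Preconditioner

Cut a computation into segments of $q$ steps. A segment knows $S$ inherited bits and the entries it reads.

We show that the inherited bits can be removed by moving the Gaussian input a distance $O(\sqrt S)$. In the wide case, this moves the polar factor by $O(S/n)$ in squared norm. Without inherited bits, $q\ge n$ adaptive reads predict only $\tilde O(q/n^3)$ of the variance in the nonlinear part of any output entry.

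The total squared error that can be removed is therefore
$$
\tilde O\Big(\frac{Pmn}{q}\cdot\frac Sn+mn\cdot\frac q{n^3}\Big).
$$
The choice $q=n\sqrt{PS}$ gives the tradeoff. Appendix A proves each step.

## 4 Time–Space Tradeoffs

### 4.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $M_i$ for row $i$ of $M$. Throughout, $2\le m\le n$ and $P,S\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on asymptotic notation hides powers of $\log n$.

### 4.2 Assumptions

**Assumption 4.1 ($(P,S)$-rule).** The direction $D$ is produced by a machine with at most $2^S$ states in at most $Pmn$ steps.

- Each step reads one entry of $V$ exactly, at a position determined by the step number and the state.
- The machine then changes state and may write one entry of $D$. These actions are arbitrary measurable functions of the step number, the state and the value read.
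- Every entry of $D$ is written exactly once.
- The machine may depend on the law of $V$ and on an unlimited random seed independent of $V$. Its initial state may be any measurable function of $V$ and the seed.

The rule is *oblivious* if the positions read and written depend only on the step number and the seed.

The free initial state covers any $S$-bit cached preconditioner, however costly it was to compute. Up to rounding, row normalization is an oblivious $(2,O(\log n))$-rule.

**Assumption 4.2 (Gaussian momentum).** $V=\Lambda G$, where $G$ has independent $N(0,1)$ entries and $\Lambda$ is a deterministic positive diagonal matrix.

Here the rows are independent and $\mathbb E VV^\top$ is exactly diagonal. No bound on the condition number of $\Lambda$ is assumed.

### 4.3 Main Results

**Theorem 4.3 (Lower bound).** Under Assumptions 4.1 and 4.2, if $n\ge2m$, then
$$
\operatorname{err}(D)\ \ge\ e_*-C\log^4 n\,\frac{\sqrt{PS}}{n}.
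$$
For oblivious rules, the factor $\log^4n$ can be deleted. Moreover,
$$
c\,\frac mn\le e_*\le\frac{2m}n,\qquad e_*\le\operatorname{err}(U)\le e_*+\frac{m^2}{4n^2}.
$$

The next result shows that the dependence on $P$, $S$ and the matrix shape is correct up to logarithms.

**Theorem 4.4 (Matching construction).** Let Assumption 4.2 hold with $\Lambda=I$, and let $C\le P\le S/(C\log n)$. With suitable parameters and rounding, Algorithm 2 is an oblivious $(P,S)$-rule with a fixed initial state, and
$$
\operatorname{err}(D)\ \le\ e_*-\frac cn\min\Big\{m,\sqrt{PS/\log n}\Big\}.
$$

**Remark 4.5 (Complexity for Theorems 4.3 and 4.4).** For $n\ge2m$, reaching error $(1-\delta)e_*$ requires
$$
(Pmn)\,S=\tilde\Omega(\delta^2m^3n).
$$
For $\Lambda=I$, $\delta\le c$ and $P$ in the stated range, a budget $O(\delta^2m^3n\log n)$ suffices. In particular, linear time and $O(\log n)$ bits of workspace per row remove only an $\tilde O(m^{-1/2})$ fraction of $e_*$.

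For square matrices the polar map is discontinuous. We do not obtain the full tradeoff there, but we determine the limiting error below the threshold.

**Theorem 4.6 (Square layers).** Let Assumption 4.2 hold with $\Lambda=I$ and $m=n\to\infty$. Every sequence of $(P,S)$-rules with $PS=o(n^2/\log^8n)$ satisfies
$$
\liminf\operatorname{err}(D)\ \ge\ 1-\frac{64}{9\pi^2}\ =\ \lim\operatorname{err}(U).
$$
For oblivious rules, $PS=o(n^2)$ suffices.

Theorem 4.4 shows that this threshold is sharp up to logarithms. In this model $r_{\min}=\Theta(\sqrt n)$ with high probability, because given $V_i$, the products $\langle V_i,V_l\rangle$ are independent $N(0,\|V_i\|^2)$ variables.

On independent Gaussian entries the loss is a constant. Correlations can make it polynomial.

**Theorem 4.7 (Polynomial loss).** Let $m=n$ be sufficiently large and let $P^4S\le n^2$. There is a centered Gaussian law for $V$ with two properties. First, $r_{\min}(V)\ge n^{1/7}$ with probability at least $1-1/n$. Second, every $(P,S)$-rule satisfies
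$$
\mathbb E\,\frac{|\langle D,V\rangle|}{\|D\|_{\rm op}\|V\|_*}\ \le\ C\log n\,\Big(\frac{P^4S}{n^2}\Big)^{1/12},
$$
where $0/0=0$. For $D=O$, the ratio equals $1$.

**Remark 4.8 (Descent guarantee for Theorem 4.7).** Suppose $f$ is $L$-smooth in the spectral norm and $V=\nabla f(W)$. The descent lemma guarantees a decrease of $\langle D,V\rangle^2/(2L\|D\|_{\rm op}^2)$ along $D$. If $P=n^{o(1)}$ and $S\le n^{2-\kappa}$ for a fixed $\kappa>0$, the expected ratio of this guarantee to Muon's is at most $n^{-\kappa/12+o(1)}$. This concerns a single step and is not an iteration lower bound.

The four theorems are proved in Appendix A.3.

### 4.4 Comparison with Related Work

The arguments of [10, 11] show that a short computation is unlikely to produce many exactly correct outputs. They do not constrain a rule whose outputs are all inexact. For $n=2m$, Theorem 4.3 reaches the same $n^4$ scale, up to logarithms, for merely improving on row normalization by a constant fraction. We know of no earlier time–space lower bound for approximating the polar factor.

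Relative to [2, 3], Theorem 4.6 shows that a diagonal expected Gram matrix and a diverging dominance ratio do not by themselves make RMNP equivalent to Muon. Theorems 4.3 and 4.6 give a different justification for RMNP: on standard Gaussian momentum of these shapes, no comparably cheap rule does appreciably better.

## 5 Conclusion

We determined, up to logarithms, the time–space cost of improving on row normalization for wide standard Gaussian matrices. We also found the best limiting error of cheap rules for square ones.

The workspace $S$ counts all rewritable memory, so the bounds do not constrain an implementation with a full $m\times m$ scratch matrix. They are asymptotic, concern the exact polar factor, and make no prediction about training loss. The full tradeoff for square matrices and the best exponent in Theorem 4.7 remain open.

## Appendix A: Proofs

### A.1 Notation and Standard Facts

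For scalar random variables, $\|\cdot\|_p$ is the $L^p$ norm. For random matrices, $\|D\|_{L^2}^2=\mathbb E\|D\|_F^2$.

A *tree of depth $q$* adaptively reads at most $q$ entries of its input. Its *transcript* consists of the positions and values read. We may pad a tree so that it reads a fixed number of distinct entries, since this only increases $L^p$ norms of conditional expectations. On standard Gaussian input, the unread entries remain independent standard Gaussians given the transcript.

We use the following facts. In (F1) and (F2), $p\ge2$.

- **(F1)** For a smooth function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_p\le C\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_p$ [17].
- **(F2)** Martingale differences satisfy $\|\sum_td_t\|_p^2\le(p-1)\sum_t\|d_t\|_p^2$ [18].
- **(F3)** If $y$ has an absolutely continuous law $\nu$ with distribution function $F$, then $\mathbb E(y-\Phi^{-1}(F(y)))^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. Here $\Phi$ is the standard normal distribution function [14].
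- **(F4)** A standard Gaussian $m\times N$ matrix $G$ satisfies $\Pr(\|G\|_{\rm op}>\sqrt m+\sqrt N+t)\le e^{-t^2/2}$ for $t\ge0$. If $N\ge m+4$ and $t\ge1$, then by [19, Prop. 10.4],
$$\Pr\Big(\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt N\,t}{N-m+1}\Big)\le t^{-(N-m+1)}.$$

Put $X=G/\sqrt n$. For $0<\tau\le1$, define the damped polar factor
$$
O^\tau=\big(\Lambda(XX^\top+\tau^2I)\Lambda\big)^{-1/2}\Lambda X .
$$
It consists of the first $n$ columns of the polar factor of $\Lambda[X,\tau I]$. Hence $\|O^\tau\|_F^2\le m$, and $O^\tau\to O$ almost surely as $\tau\to0$.

Lemmas A.4 and A.5 hold for sufficiently large $n$ in two regimes:

- **Wide:** $n\ge2m$, with constants independent of $\tau$ and $\Lambda$.
- **Square:** $m=n$, with constants allowed to depend on $\tau$.

In those lemmas $p=\lceil\log(2n)\rceil$. For trees with fixed positions, and for oblivious rules, they also hold with $p=2$.

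Let $s^2$ be the least eigenvalue of the $m\times m$ Gram matrix of $X$ with one specified column deleted. In the wide regime, (F4) gives
$$
\Pr\big(s\le 1/(2et)\big)\le t^{-n/2}\qquad(t\ge1).\tag{1}
$$
Thus, in both regimes, $\zeta=1+(\tau^2+s^2)^{-1}$ satisfies $\|\zeta\|_{20p}\le C$.

### A.2 Proof of Lemmas

**Lemma A.1 (Removing the inherited state).** Let $G$ be standard Gaussian, and let $\omega=\omega(G)$ take at most $2^S$ values. Let $Y$ be the output on $G$ of a depth-$q$ tree selected by $\omega$. There is a random matrix $\tilde G$ on the same probability space such that:

1. $\tilde G$ is standard Gaussian and independent of $\omega$.
2. $Y$ is almost surely the output on $\tilde G$ of another depth-$q$ tree selected by $\omega$, which reads the same positions.
3. $\mathbb E\|G-\tilde G\|_F^2\le2S$.

*Proof.* Fix a value $x$ of $\omega$ with probability $\pi_x>0$. Extend its tree to read every entry once. The map from $G$ to the answer sequence $y=(y_1,\dots,y_{mn})$ is a bijection that preserves standard Gaussian measure. Given $\omega=x$, the law of $y$ therefore has relative entropy $\log(1/\pi_x)$ with respect to that measure.

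Let $F_t$ be the distribution function of $y_t$ given $y_{<t}$ and $\omega=x$. Set $\tilde y_t=\Phi^{-1}(F_t(y_t))$. Given $\omega=x$, the $\tilde y_t$ are independent standard Gaussians, and $y_t=F_t^{-1}(\Phi(\tilde y_t))$ almost surely. By (F3) and the chain rule for relative entropy,
$$
\mathbb E\big[\|y-\tilde y\|^2\mid\omega=x\big]\le2\log(1/\pi_x).
$$

Form $\tilde G$ by placing $\tilde y_t$ where $y_t$ was read. Consider the tree that converts each answer $\tilde y_t$ to $y_t$ and then follows the original tree. Its answer map is again a measure-preserving bijection, and it sends $\tilde G$ to $\tilde y$. So $\tilde G$ is standard Gaussian given $\omega=x$, which proves claim 1. The first $q$ levels of this tree give claim 2. Claim 3 follows from $\sum_x\pi_x\log(1/\pi_x)\le S$. ∎

**Lemma A.2.** Suppose a tree reads distinct entries $e_1,\dots,e_q$ of a standard Gaussian vector, with transcript $\mathcal F$. For smooth $F$ with polynomially bounded gradient and any $p\ge2$,
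$$
\big\|\mathbb E[F\mid\mathcal F]-\mathbb EF\big\|_p^2\le Cp^2\sum_{t\le q}\|\partial_{e_t}F\|_p^2 .
$$

*Proof.* Let $\mathcal F_t$ be the transcript after $t$ reads, and put $d_t=\mathbb E[F\mid\mathcal F_t]-\mathbb E[F\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, this is a centered function of one standard Gaussian, with derivative $\mathbb E[\partial_{e_t}F\mid\mathcal F_t]$. By (F1) and Jensen's inequality, $\|d_t\|_p\le C\sqrt p\,\|\partial_{e_t}F\|_p$. Now apply (F2). ∎

**Lemma A.3.** Let $X,\tilde X$ have the same shape and full row rank, with least singular values at least $s_0>0$. The polar factors $O,\tilde O$ of $\Lambda X,\Lambda\tilde X$ satisfy
$$\|O-\tilde O\|_F\le\sqrt3\,\|X-\tilde X\|_F/s_0.$$

*Proof.* Write $\Lambda X=TO$ and $\Lambda\tilde X=\tilde T\tilde O$ with $T,\tilde T$ positive definite. Put $d=\|X-\tilde X\|_F/s_0$. With $+$ denoting the pseudoinverse, the matrices $E=X^+(\tilde X-X)$ and $\tilde E=\tilde X^+(X-\tilde X)$ have Frobenius norm at most $d$. They satisfy
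$$\tilde T\tilde O=TO(I+E),\qquad TO=\tilde T\tilde O(I+\tilde E).$$
Set $J=I-O\tilde O^\top$, $F_1=OE\tilde O^\top$ and $F_2=O\tilde E^\top\tilde O^\top$. Then $\tilde T=T(I-J+F_1)$ and $T=(I-J+F_2)\tilde T$. Adding these gives
$$TJ+J\tilde T=TF_1+F_2\tilde T.$$
Use an eigenbasis of $T$ on the left and one of $\tilde T$ on the right. Each entry of $J$ is then a convex combination of the corresponding entries of $F_1$ and $F_2$. Hence $\|(\tilde O-O)\tilde O^\top\|_F^2=\|J\|_F^2\le2d^2$.

For the complementary projector $\Pi=I-\tilde O^\top\tilde O$, we have $(O-\tilde O)\Pi=OX^+(X-\tilde X)\Pi$. Its Frobenius norm is at most $d$. ∎

**Lemma A.4 (Few reads predict only the linear part).** There are deterministic numbers $c_i\in[0,C]$ such that $\Psi(G)=O^\tau-\operatorname{diag}(c)X$ has the following property. For every entry $(i,j)$ and every depth-$q$ tree with transcript $\mathcal F$,
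$$
\big\|\mathbb E[\Psi_{ij}\mid\mathcal F]\big\|_p^2\le Cp^4\,\frac{q+n}{n^3}.
$$

*Proof.* **Step 1: a resolvent formula.** Use $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$ and substitute $t=\Lambda_{ii}u$. This gives
$$
O^\tau_{ij}=\frac2\pi\int_0^\infty(AX)_{ij}\,du,\qquad A=(\Delta+XX^\top)^{-1},\quad \Delta=\tau^2I+u^2\Lambda_{ii}^2\Lambda^{-2}.
$$
Fix $u$, put $w=(1+u^2)^{-1}$, and define
$$
H=\begin{pmatrix}\Delta&X\\X^\top&-I\end{pmatrix},\qquad
R=H^{-1}=\begin{pmatrix}A&AX\\X^\top A&X^\top AX-I\end{pmatrix}.
$$
Write $\bar l=m+l$ for the index of column $l$. Let $R^{(i)}$ be the inverse of $H$ with index $i$ deleted. Let $R'$ be the inverse with both $i$ and $\bar j$ deleted. These have the same block form as $R$.

Define $s$ and $\zeta$ by deleting column $j$. Since $0\preceq X^\top AX\preceq I$ and $\|AX\|_{\rm op}^2\le\|A\|_{\rm op}\le\zeta$, we have $\|R\|_{\rm op}\le2\zeta$. The same bound holds for $R^{(i)}$ and $R'$, because deleting a row cannot decrease the least Gram eigenvalue. Also,
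$$
0\le R_{ii}\le(u^2+\tau^2+s^2)^{-1}\le w\zeta,\qquad 0\le-R^{(i)}_{\bar j\bar j}\le1 .
$$

Let $x$ and $y$ be columns $i$ and $\bar j$ of $H$, with coordinates $i,\bar j$ deleted. They contain the remaining entries of row $i$ and column $j$ of $X$, padded with zeros. Inverting the $2\times2$ Schur complement on $\{i,\bar j\}$ yields
$$
(AX)_{ij}=R_{i\bar j}=Z\,(X_{ij}-b),\qquad Z=-R_{ii}R^{(i)}_{\bar j\bar j},\quad b=x^\top R'y.\tag{2}
$$
The matrix $R'$ depends only on the submatrix $X'$ outside row $i$ and column $j$. The variables $x,y,X'$ are independent.

**Step 2: $Z$ is nearly constant.** We have $0\le\mathbb EZ\le Cw$. The block inverse formula bounds the norm of column $i$ of $R$ by $R_{ii}(1+2\zeta\|X_i\|)$. Differentiating with $dR=-R\,(dH)\,R$, and likewise for $R^{(i)}$, we obtain
$$
\|\nabla_XZ\|_F\le Cw\zeta^3(1+\|X_i\|).
$$
By (F1) and Hölder's inequality, $\|Z-\mathbb EZ\|_{2p}\le Cw\sqrt{p/n}$.

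Given $X'$ and $y$, the variable $b$ is centered Gaussian with variance at most $\|R'\|_{\rm op}^2\|y\|^2/n$. So $\|X_{ij}-b\|_{2p}\le C\sqrt{p/n}$, and
$$
\|(Z-\mathbb EZ)(X_{ij}-b)\|_p\le Cwp/n.\tag{3}
$$

**Step 3: $b$ is hard to predict.** Reveal all of row $i$ and column $j$. Only the off-diagonal block of $R'$ enters $b$, so $b$ is odd in $X'$ and has conditional mean zero. For $k\ne i$ and $l\ne j$,
$$
\frac{\partial b}{\partial G_{kl}}=-\frac{(R'x)_k(R'y)_{\bar l}+(R'x)_{\bar l}(R'y)_k}{\sqrt n}.
$$
Given $X'$, the vectors $R'x$ and $R'y$ are independent centered Gaussians. Each has at most $2n$ coordinates, of variance at most $\|R'\|_{\rm op}^2/n$.

For $p\ge\log(2n)$, their largest coordinates thus have conditional $L^p$ norm at most $C\sqrt{p/n}\,\|R'\|_{\rm op}$. Hence $\|\partial_eb\|_p\le Cpn^{-3/2}$ for any random position $e$ in $X'$. For a fixed position no maximum is needed, and the same bound holds with $p=2$.

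Apply Lemma A.2 conditionally on the revealed row and column. Integrating over them with Minkowski's inequality, and using Jensen's inequality to return to $\mathcal F$, gives
$$
\|\mathbb E[b\mid\mathcal F]\|_p\le Cp^2\sqrt q\,n^{-3/2}.\tag{4}
$$

**Step 4: integration.** Set $c_i=\frac2\pi\int_0^\infty\mathbb EZ\,du$. By column symmetry, this does not depend on $j$. By (2),
$$
\Psi_{ij}=\frac2\pi\int_0^\infty\big[(Z-\mathbb EZ)(X_{ij}-b)-(\mathbb EZ)\,b\big]\,du .
$$
The claim follows from (3), (4) and $\int_0^\infty w\,du=\pi/2$. ∎

**Lemma A.5.** For a $(P,S)$-rule, put $a_i=\mathbb E\langle D_i,X_i\rangle$ and $D^\perp=D-\operatorname{diag}(a)X$. Then
$$
|\mathbb E\langle D^\perp,O^\tau\rangle|\le\eta\sqrt m\,\|D^\perp\|_{L^2},\qquad \eta^2=Cp^4\sqrt{PS}/n .
$$

*Proof.* Since $\mathbb E\|X_i\|^2=1$, we have $\mathbb E\langle D^\perp_i,X_i\rangle=0$. So we may replace $O^\tau$ by $\Psi$. It suffices to prove the resulting inequality for each fixed seed, keeping $a$ fixed, and then to average.

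If $PS\ge m^2$, apply Lemma A.4 to the tree that reads everything. It gives $\mathbb E\|\Psi\|_F^2\le Cp^4m^2/n\le\eta^2m$, and Cauchy–Schwarz finishes the proof.

Otherwise, let $q=\lceil n\sqrt{PS}\rceil\le mn$. Divide the run into $K\le2Pmn/q\le2n^2$ segments of at most $q$ steps. Suppose segment $h$ starts in state $\omega_h$ and writes the set of positions $\Omega_h$. Let $Y_h$ be the restriction of $D^\perp$ to $\Omega_h$. These sets partition the entries, so $\sum_h\|Y_h\|_F^2=\|D^\perp\|_F^2$.

The pair $(\Omega_h,Y_h)$ is computed by a depth-$2q$ tree selected by $\omega_h$: run the segment, then read the positions it wrote. Let $\tilde G_h$ be given by Lemma A.1. Let $M_h$ be the conditional expectation of $\Psi(\tilde G_h)$ given $\omega_h$ and the transcript of the new tree. Then
$$
\mathbb E\langle D^\perp,\Psi(G)\rangle=\sum_h\mathbb E\langle Y_h,\Psi(G)-\Psi(\tilde G_h)\rangle+\sum_h\mathbb E\langle Y_h,M_h\rangle.\tag{5}
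$$

For the first sum, apply Lemma A.3 to $[X,\tau I]$ and $[\tilde G_h/\sqrt n,\tau I]$. In the square regime, take $s_0=\tau$. In the wide regime, take $s_0=1/(4e)$. Both $G$ and $\tilde G_h$ are standard Gaussian, so by (1) this choice fails with probability at most $2^{1-n/2}$. On that event, use $\|O^\tau\|_F^2\le m$. We obtain
$$
\sum_h\mathbb E\|\Psi(G)-\Psi(\tilde G_h)\|_F^2\le \frac{CKS}n\le \frac{Cm\sqrt{PS}}n.
$$

For the second sum, Lemma A.4 applies conditionally on $\omega_h$, because $\tilde G_h$ is independent of $\omega_h$. Since $K^{2/p}\le e^4$,
$$
\mathbb E\sum_h\sum_{(i,j)\in\Omega_h}(M_h)_{ij}^2
\le\sum_{i,j}\mathbb E\max_h(M_h)_{ij}^2
\le mn\,K^{2/p}\,\frac{Cp^4q}{n^3}
\le\frac{Cp^4m\sqrt{PS}}n .
$$
For an oblivious rule, the sets $\Omega_h$ are fixed. We then sum the second moments directly, with $p=2$. Applying Cauchy–Schwarz to both sums in (5) proves the lemma. ∎

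**Lemma A.6.** If $n\ge2m$, then:

1. $1-(m-1)/n\le\rho_i\le1$.
2. $e_*\ge cm/n$.
3. $(\mathbb E\langle X_i,O_i\rangle)^2\le\rho_i^2+C/n$.

*Proof.* For claim 1, let $T=(VV^\top)^{1/2}$, so that $\langle U_i,O_i\rangle=T_{ii}/\|V_i\|$. Jensen's inequality gives $T_{ii}\ge((T^{-2})_{ii})^{-1/2}$. The right side is the distance from $V_i$ to the span of the other rows. Hence $\langle U_i,O_i\rangle$ is at least the distance from $U_i$ to that span, and so at least its square. That square has mean $(n-m+1)/n$.

For claim 2, note that $e_*\ge1-\frac1m\sum_i\rho_i=\mathbb E\|U-O\|_F^2/(2m)$. The identity $UU^\top-I=(U-O)U^\top+O(U-O)^\top$ gives
$$\|UU^\top-I\|_F^2\le(1+\|U\|_{\rm op})^2\|U-O\|_F^2.$$
The left side has mean $m(m-1)/n$ and is at most $m^2$. By (F4) and concentration of the row norms, $\Pr(\|U\|_{\rm op}>6)\le2ne^{-cn}$. This proves the claim for large $n$. For bounded $n$, use $\|U\|_{\rm op}\le\sqrt m$.

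For claim 3, we may assume $n$ is large. The radius $r=\|X_i\|$ is independent of $U_i$ and the other rows. Replace it by an independent copy $r'$, and let $\psi,\psi'\in[0,1]$ be the two values of $\langle U_i,O_i\rangle$. Then
$$
0\le\mathbb E\langle X_i,O_i\rangle=\rho_i\,\mathbb Er+\tfrac12\mathbb E(r-r')(\psi-\psi').
$$
By Lemma A.3 and (1), $|\psi-\psi'|\le C|r-r'|$ outside an event of probability $2^{1-n/2}$. Since $\mathbb Er\le1$ and $\mathbb E(r-r')^2\le2/n$, the right side is at most $\rho_i+C/n$. ∎

### A.3 Proof of Theorems

**Proof of Theorem 4.3.** The bounds on $e_*$ follow from Lemma A.6. The difference $\operatorname{err}(U)-e_*$ is the empirical variance of the $\rho_i$. These lie in an interval of length at most $m/n$, so it is at most $m^2/(4n^2)$.

For the main inequality, we may assume $n$ is large by increasing $C$. Let $\alpha^2=\frac1m\sum_i(\mathbb E\langle X_i,O_i\rangle)^2$. Orthogonality gives $\|D\|_{L^2}^2=\|a\|^2+\|D^\perp\|_{L^2}^2$. In the wide regime $\eta$ does not depend on $\tau$, so we may let $\tau\to0$ in Lemma A.5. Thus
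$$
|\mathbb E\langle D,O\rangle|\le\sqrt m\,\big(\alpha\|a\|+\eta\|D^\perp\|_{L^2}\big)\le\sqrt{m(\alpha^2+\eta^2)}\,\|D\|_{L^2}.\tag{6}
$$
By Lemma A.6, $\operatorname{err}(D)\ge1-\alpha^2-\eta^2\ge e_*-C/n-\eta^2$. This is the stated bound. For oblivious rules, take $p=2$. ∎

**Proof of Theorem 4.4.** Here $V=G$, and all $\rho_i$ equal a common value $\rho$. Let $k_i$ be the size of the group containing row $i$.

*The gain.* Given $G_i$, the summands of $B_i$ are independent and centered, each with mean squared norm $(n+1)\|G_i\|^2$. With $T=(GG^\top)^{1/2}=OG^\top$, it follows that
$$
\mathbb E\langle B,U\rangle=0,\qquad \mathbb E\|B_i\|^2=(k_i-1)n(n+1),\qquad\mathbb E\langle B_i,O_i\rangle=(k_i-1)\theta,
$$
where $\theta=\mathbb E[T_{12}\langle G_1,G_2\rangle-T_{11}]$. Choose $\gamma=\theta/(n(n+1))$. Then $D=\rho U+\gamma B$ is the $L^2$ projection of $O$ onto the span of $U$ and $B$. Consequently,
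$$
\frac{\mathbb E\|D-O\|_F^2}m\le e_*-\frac{(k-1)\theta^2}{n(n+1)}.\tag{7}
$$

*The bound $\theta\le-c\sqrt n$.* Let $N$ be the $m\times m$ matrix whose only nonzero entry is $N_{21}=1$. The path $(I+tN)G$ adds $tG_1$ to $G_2$ and preserves rank. So $T$ is smooth along it, with derivative determined by $T\dot T+\dot TT=NT^2+T^2N^\top$. In an eigenbasis of $T$, with eigenvalues $s_a$,
$$\dot T_{ab}=\frac{N_{ab}s_b^2+N_{ba}s_a^2}{s_a+s_b}.$$
In particular, $\|\dot T\|_F\le2\|G\|_{\rm op}$. Gaussian integration by parts in $G_2$, in the direction $G_1$, gives $\mathbb E[T_{12}\langle G_1,G_2\rangle]=\mathbb E\langle N,\dot T\rangle$. Also, $T_{11}=\langle N,NT\rangle$. Evaluating both inner products in the eigenbasis, the diagonal terms cancel and
$$
\theta=\mathbb E\sum_{a\ne b}\frac{N_{ab}N_{ba}s_a^2-N_{ab}^2s_as_b}{s_a+s_b}.
$$

The eigenbasis can be taken Haar distributed and independent of the eigenvalues. Then $N_{ab}=v_au_b$ for a uniformly random orthonormal pair $u,v$. For $a\ne b$, the standard fourth moments are
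$$
\mathbb EN_{ab}^2=\frac{m+1}{(m-1)m(m+2)},\qquad\mathbb EN_{ab}N_{ba}=\frac{-1}{(m-1)m(m+2)}.
$$
Hence $\theta\le-\frac34\mathbb E\frac{s_as_b}{s_a+s_b}$, where $(a,b)$ is now a uniformly random pair of distinct indices.

Averaging the principal $2\times2$ minors of $GG^\top$ gives $\mathbb Es_a^2s_b^2=n(n-1)$. By Cauchy–Schwarz and (F4),
$$
n^2(n-1)^2\le\mathbb E\frac{s_as_b}{s_a+s_b}\cdot\mathbb E\big[(s_as_b)^3(s_a+s_b)\big]\le Cn^{7/2}\,\mathbb E\frac{s_as_b}{s_a+s_b}.
$$
So $\theta\le-c\sqrt n$, and the gain in (7) is at least $ck/n$ for $k\ge2$.

*Implementation.* Process each group in strips of at most $h\le k$ rows. For each strip, sweep through the columns of its group twice. The first sweep accumulates the inner products between rows of the strip and rows of the group. The second writes the output of the strip. There are at most $3m/h$ strips, each taking at most $5kn$ steps. The workspace is $O(hk)$ numbers.

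Clip each entry read to $[-n^\beta,n^\beta]$ and round it to a multiple of $n^{-\beta}$. Normalize a zero row to zero. Each stored number then has $O(\beta\log n)$ bits. The output changes by at most $Cn^{C-\beta/2}$ in $L^2$, so a large absolute constant $\beta$ preserves half of the gain. The workspace is at most $C_1hk\log n$ bits for an absolute constant $C_1$.

Put $w=S/(C_1\log n)$. The hypothesis ensures $18\le P\le w$. Choose
$$k=\min\{m,\lfloor\sqrt{Pw}/6\rfloor\},\qquad h=\lceil18k/P\rceil.$$
Then $k\ge2$ and $h\le k$. The time is at most $15mnk/h\le Pmn$, and $hk\le18k^2/P+k\le w$. ∎

**Proof of Theorem 4.6.** By the Marchenko–Pastur theorem, the expected empirical law of the singular values of $X$ converges to the law $\nu$ with density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. Its second moment is always $1$. Using row symmetry, we get
$$
\alpha=\frac{\mathbb E\|X\|_*}{n}\to\int t\,d\nu=\frac8{3\pi}.
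$$
Since $\mathbb E\|U-X\|_F^2=O(1)$, this also gives $\operatorname{err}(U)\to1-64/(9\pi^2)$.

Fix $\tau>0$. Then
$$
\frac1n\mathbb E\|O-O^\tau\|_F^2\to\delta_\tau^2:=\int\Big(1-\frac t{\sqrt{t^2+\tau^2}}\Big)^2d\nu .
$$
Under the hypothesis on $PS$, Lemma A.5 in the square regime holds with $\eta\to0$. Therefore (6) holds with $\eta$ replaced by $\delta_\tau+o(1)$, and
$$\liminf\operatorname{err}(D)\ge1-\frac{64}{9\pi^2}-\delta_\tau^2.$$
Finally, $\delta_\tau\to0$ as $\tau\to0$ by dominated convergence. ∎

**Proof of Theorem 4.7.** *Construction.* Set
$$
d=\lceil(PSn)^{1/3}/4\rceil\le n/2,\qquad k=\lfloor cd/\log n\rfloor,\qquad\varepsilon=(d/(nP))^{1/4}\le1.
$$
Fix a matrix $A\in\{\pm d^{-1/2}\}^{n\times d}$ with two properties:

- Distinct rows have inner product at most $\mu=\sqrt{6\log n/d}$ in absolute value.
- $\|A^\top z\|\ge\|z\|/2$ for every $z$ with at most $k$ nonzero coordinates.

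A random sign matrix has both properties with high probability, by Hoeffding's inequality and the restricted isometry property [20]. Let
$$V=AZ_1+Z_2A^\top+\varepsilon G,$$
where $Z_1\in\mathbb R^{d\times n}$, $Z_2\in\mathbb R^{n\times d}$ and $G\in\mathbb R^{n\times n}$ are independent standard Gaussian matrices.

*Dominance.* The row covariances are
$$\operatorname{Cov}(V_i,V_l)=\langle A_i,A_l\rangle I+\mathbf 1_{i=l}(AA^\top+\varepsilon^2I).$$
Thus $\mathbb E\|V_i\|^2\ge2n$, and $|\mathbb E\langle V_i,V_l\rangle|\le n\mu$ for $i\ne l$. The joint covariance of any two rows has Frobenius norm at most $Cn\mu$. By the Hanson–Wright inequality and a union bound, all entries of $VV^\top$ are within $Cn\mu\log n$ of their means with probability at least $1-1/n$. On this event, $r_{\min}\ge c/(\mu\log n)\ge n^{1/7}$.

*One segment.* Fix the seed. Divide the run into $K\le2Pn^2/q$ segments of length at most $q=k\lceil\sqrt S\rceil\le n^2$. Run one segment from a fixed state, whether or not the input would lead to that state, and let $Y$ be its output. If it writes a position twice, keep the first value.

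Call a row or column *light* if at most $k$ of its entries were read, and *heavy* otherwise. Split $Y=Y^1+Y^2+Y^3$ into the entries in light columns, the remaining entries in light rows, and the rest. There are at most $q/k$ heavy rows and $q/k$ heavy columns, so
$$
|\langle Y^3,G\rangle|\le\|Y\|_F\,(q/k)\max_{i,j}|G_{ij}|.
$$

To treat $Y^1$, condition on $Z_2$ and the transcript. Let $Q_j$ be the set of rows read in column $j$, and let $y_j$ be the corresponding entries of $AZ_1+\varepsilon G$. Put $\Sigma_j=A_{Q_j}A_{Q_j}^\top+\varepsilon^2I$.

Each position read is determined by earlier answers, so the conditional law of $G$ is the same as if the positions had been fixed in advance. It is Gaussian with covariance at most the identity. In column $j$, its mean is $\varepsilon\Sigma_j^{-1}y_j$ on $Q_j$ and zero elsewhere. For a light column, $\Sigma_j\succeq I/4$. Hence
$$
|\langle Y^1,G\rangle|\le\|Y\|_F\,(2\varepsilon\sqrt\chi+|\xi|),\qquad\chi=\sum_jy_j^\top\Sigma_j^{-1}y_j,
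$$
where $\xi$ is conditionally centered Gaussian with variance at most $1$.

By Cholesky factorization in the order of reading, $\chi$ is the sum of the squared standardized prediction errors of the distinct reads. Each such error is standard Gaussian given the past. Therefore $\mathbb Ee^{\chi/4}\le2^{q/2}$. Also, $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Taking maxima over the at most $2^S$ starting states, Jensen's inequality gives
$$\mathbb E\max\chi\le C(q+S),\qquad \mathbb E\max\xi^2\le CS.$$
The same argument, conditioned on $Z_1$ and applied to rows, treats $Y^2$.

*All segments.* The outputs of the segments in the actual run have disjoint supports. By Cauchy–Schwarz, $|\langle D,G\rangle|\le\|D\|_F\,\Xi$ for a random variable $\Xi\ge0$ with
$$
\mathbb E\Xi^2\le CK\Big(\varepsilon^2q+S+\frac{q^2}{k^2}\log n\Big)\le CPn^2\Big(\varepsilon^2+\frac{\sqrt S\log^2n}{d}\Big).
$$
The matrix $M=AZ_1+Z_2A^\top$ has rank at most $2d$ and $\mathbb E\|M\|_F^2=2n^2$. So $\mathbb E\|M\|_*\le2n\sqrt d$. Moreover,
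$$
|\langle D,V\rangle|\le\|D\|_{\rm op}\big(\|M\|_*+\varepsilon\sqrt n\,\Xi\big).
$$

Let $\Pi$ project onto the orthogonal complement of the range of $A$. It has rank at least $n/2$, and $\Pi M\Pi=0$. With probability at least $1-2e^{-cn}$,
$$
\|V\|_*\ge\varepsilon\|\Pi G\Pi\|_*\ge\varepsilon\frac{\|\Pi G\Pi\|_F^2}{\|\Pi G\Pi\|_{\rm op}}\ge c\varepsilon n^{3/2}.
$$
The ratio in the theorem never exceeds $1$. Its expectation is therefore at most
$$
C\Big(\frac{\sqrt{d/n}}\varepsilon+\varepsilon\sqrt P+\log n\,\sqrt{P\sqrt S/d}\Big)+2e^{-cn}.
$$
With the chosen $d$ and $\varepsilon$, this is at most $C\log n\,(P^4S/n^2)^{1/12}$. ∎
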